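# A Short Proof of the Sample Complexity of Incremental Autonomous Exploration in MDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the problem of exploring a reward-free MDP until every incrementally $L$-controllable state can be reached by an $\varepsilon$-optimal policy. Tarbouriech, Pirotta, Valko and Lazaric [1] showed that their algorithm DisCo does so in $\widetilde O(L^5\Gamma_{L+\varepsilon}S_{L+\varepsilon}A\varepsilon^{-2}+L^3S_{L+\varepsilon}^2A\varepsilon^{-1})$ steps. We give a short, self-contained proof of this bound for the same algorithm. The vector returned by the planner decreases by almost one per step, on average, in the *true* MDP. This one inequality controls both the quality of the policies and the running time, so no simulation lemma or stochastic shortest-path theory is needed. The proof also gives a multiplicative optimality guarantee. Finally, we show that a term present in the exact allocation function of [1], but omitted from the formula in their theorem statement, is necessary.

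## 1 Introduction

An agent that receives no reward can still learn to move around its environment. Lim and Auer [2] formalized this task as *autonomous exploration* (AX). The agent must find the states that are incrementally reachable within $L$ expected steps of its initial state, and learn a policy for each. The cost should depend on the number of such states, and only logarithmically on the size of the environment.

Tarbouriech et al. [1] required these policies to be near-optimal and introduced DisCo to meet that requirement. Later algorithms improve the dependence on $L$ through more elaborate designs. VALAE [3] runs DisCo as its first stage and relies on its guarantee. LAE [4] combines layered discovery with policy-evaluation rounds. The analysis in [1] remains the simplest one we know of. It uses sixteen lemmas, including a simulation lemma for stochastic shortest paths (SSP) and results imported from [5, 8].

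In this paper we analyze DisCo without ever evaluating a policy in the estimated model. Our contributions are:

- We prove the main theorem of [1] from three short lemmas. Beyond elementary probability, the only outside result is the Chernoff bound.
- We obtain a stronger conclusion: the returned policies are optimal up to a factor $1+\varepsilon/(3L)$. Thus DisCo already meets the multiplicative objective introduced in [4].
- We resolve a discrepancy between the two allocation formulas of [1]. The variance term must include the candidate goal, as it does in their appendix. Without it, DisCo can take exponentially many steps.

## 2 Incremental Exploration

### 2.1 $L$-Controllable States

The MDP has a finite state space $\mathcal S$ with a known bound $|\mathcal S|\le S$, a set $\mathcal A$ of $A$ actions, unknown transitions $p$, and an initial state $s_0$. An action RESET leads from every state to $s_0$. We assume $S,A\ge2$, since otherwise the agent never leaves $s_0$ and DisCo stops in its first round.

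Policies are stationary and deterministic. Let $\tau_\pi(s\to g)$ be the number of steps that $\pi$ takes to reach $g$ from $s$, and let $v_\pi(s\to g)\in[0,\infty]$ be its mean. Let $\Pi(\mathcal X)$ be the set of policies that play RESET outside $\mathcal X$, and put
$$V^\star_{\mathcal X}(s\to g):=\min_{\pi\in\Pi(\mathcal X)}v_\pi(s\to g).$$
Enlarging $\mathcal X$ enlarges $\Pi(\mathcal X)$, so it can only decrease $V^\star_{\mathcal X}$.

**Definition 1** ([2]). For a partial order $\prec$ on $\mathcal S$, define $\mathcal S_L^\prec$ inductively. It contains $s_0$, and it contains $g$ whenever some $\pi\in\Pi(\{s\in\mathcal S_L^\prec:s\prec g\})$ has $v_\pi(s_0\to g)\le L$. The set of *incrementally $L$-controllable states* is $\mathcal S_L^\to:=\bigcup_\prec\mathcal S_L^\prec$.

We write $S_L:=|\mathcal S_L^\to|$ and
$$\Gamma_L:=\max_{(s,a)\in\mathcal S_L^\to\times\mathcal A}\big|\{y\in\mathcal S_L^\to:p(y|s,a)>0\}\big|.$$
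Because of RESET, $\Gamma_L\ge1$.

### 2.2 AX Objectives

Given $L\ge1$, $\varepsilon\in(0,1]$ and $\delta\in(0,1)$, the agent must stop and return a set $\mathcal K\supseteq\mathcal S_L^\to$ and policies $(\pi_g)_{g\in\mathcal K}$. The two objectives of [1] ask that, with probability at least $1-\delta$, every $g\in\mathcal K$ satisfies

- $(\mathrm{AX}_L)$: $\;v_{\pi_g}(s_0\to g)\le L+\varepsilon$,
- $(\mathrm{AX}^\star)$: $\;v_{\pi_g}(s_0\to g)\le V^\star_{\mathcal S_L^\to}(s_0\to g)+\varepsilon$.

The sample complexity is the number of steps taken before stopping.

## 3 The DisCo Algorithm

We restate the algorithm of [1]. Let $N(s,a)$ be the current number of samples of $(s,a)$, and let $\hat p(\cdot|s,a)$ be their empirical distribution (zero if there are none). Put $\hat\sigma:=\sqrt{\hat p(1-\hat p)}$ and $\iota(n):=\log(2SAn/\delta)$. For $n=N(s,a)\ge1$, the confidence widths are
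$$\beta(s,a,y):=2\hat\sigma(y|s,a)\sqrt{\frac{\iota(n)}{n}}+\frac{6\,\iota(n)}{n}.$$

**The planner $\mathrm{OVI}(\mathcal K,g)$.** Let $s_0\in\mathcal K$ and $g\ne s_0$. The states outside $\mathcal K\cup\{g\}$ are merged into a meta-state $x$. Its probability under $p$ or $\hat p$ is their total probability, and its width is
$$\beta(s,a,x):=\sum_{y\in\mathcal K\cup\{g\}}\beta(s,a,y).$$
Let $\mathcal Y:=(\mathcal K\setminus\{g\})\cup\{x\}$. For $s\in\mathcal K\setminus\{g\}$ and $y\in\mathcal Y$, the optimistic model, which originates in [5], is
$$\tilde p(y|s,a):=\max\{\hat p(y|s,a)-\beta(s,a,y),\,0\}.$$
The remaining mass goes to $g$. At $x$ the only allowed action is RESET, which leads to $s_0$. Every step before reaching $g$ costs one, as in [1, Def. 6]. For $u:\mathcal Y\to\mathbb R$, set
$$\mathcal Lu(s):=1+\min_a\tilde p_{s,a}u,\qquad \tilde p_{s,a}u:=\sum_{y\in\mathcal Y}\tilde p(y|s,a)u(y).$$

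The planner iterates $u_{j+1}=\mathcal Lu_j$ from $u_0=0$. It returns the first iterate $u$ with $\|\mathcal Lu-u\|_\infty\le\varepsilon/(6L)$, together with a policy $\pi\in\Pi(\mathcal K)$ that is greedy for $u$. It always halts: since $\beta>0$, each row at a state of $\mathcal K\setminus\{g\}$ has mass less than one on $\mathcal Y$, and $x$ leads to $s_0$, so $\mathcal L^2$ is a contraction.

**Algorithm 1 (DisCo).** The input includes an allocation function $\phi$, evaluated at the current estimates. Start with $\mathcal K=\{s_0\}$ and any $\pi_{s_0}\in\Pi(\{s_0\})$.

1. *Sample collection.* While some $(s,a)\in\mathcal K\times\mathcal A$ has $N(s,a)<\phi(\mathcal K)$, perform a *rollout*: follow $\pi_s$ until reaching $s$, then play $a$.
2. *Candidates.* Let $\mathcal W$ be the set of $g\notin\mathcal K$ with $\hat p(g|s,a)\ge(1-\varepsilon/2)/L$ for some $(s,a)\in\mathcal K\times\mathcal A$.
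3. *Planning.* Compute $(u_g,\tilde\pi_g)=\mathrm{OVI}(\mathcal K,g)$ for each $g\in\mathcal W$. If no $g\in\mathcal W$ has $u_g(s_0)\le L$, go to step 5.
4. *State transfer.* Add to $\mathcal K$ a state $g\in\mathcal W$ minimizing $u_g(s_0)$, set $\pi_g:=\tilde\pi_g$, and return to step 1.
5. *Consolidation.* For each $g\in\mathcal K\setminus\{s_0\}$, replace $\pi_g$ by the policy of $\mathrm{OVI}(\mathcal K,g)$. Return $\mathcal K$ and the policies.

The goal $s_0$ needs no planning, since $v_\pi(s_0\to s_0)=0$ for every $\pi$.

## 4 Sample Complexity Analysis of DisCo

Let $\ell:=\log\frac{LSA}{\varepsilon\delta}$, so that $\ell\ge\log4>1$. Define
$$\widehat\Theta(\mathcal K):=\max_{(s,a)\in\mathcal K\times\mathcal A}\ \max_{g\in\mathcal S}\Big(\sum_{y\in\mathcal K\cup\{g\}}\hat\sigma(y|s,a)\Big)^2.\tag{1}$$
Only observed successors contribute to this quantity.

**Theorem 1.** *Fix a constant $\alpha\ge10^7$. For any $L\ge1$, $\varepsilon\in(0,1]$ and $\delta\in(0,1)$, run DisCo with*
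$$\phi(\mathcal K)=\alpha\left(\frac{L^4\,\widehat\Theta(\mathcal K)}{\varepsilon^2}\,\ell^2+\frac{L^2|\mathcal K|}{\varepsilon}\,\ell\right).\tag{2}$$
*With probability at least $1-\delta$, it stops after*
$$O\left(\frac{L^5\,\Gamma_{L+\varepsilon}S_{L+\varepsilon}A}{\varepsilon^2}\,\ell^2+\frac{L^3S_{L+\varepsilon}^2A}{\varepsilon}\,\ell\right)\tag{3}$$
*steps, its output satisfies $\mathcal S_L^\to\subseteq\mathcal K\subseteq\mathcal S_{L+\varepsilon}^\to$, and for every $g\in\mathcal K$,*
$$v_{\pi_g}(s_0\to g)\le\Big(1+\frac{\varepsilon}{3L}\Big)V^\star_{\mathcal K}(s_0\to g)\le\min\big\{L,\;V^\star_{\mathcal S_L^\to}(s_0\to g)\big\}+\varepsilon.\tag{4}$$
*In particular, both $\mathrm{AX}^\star$ and $\mathrm{AX}_L$ hold.*

**Remark (the allocation function).** The formula displayed in [1, Thm. 1] sums over $\mathcal K$ alone in (1). The exact allocation used in their proof [1, App. D.4] also sums over the goal and the meta-state. We keep the goal term because the theorem is false without it (App. C). The meta-state term is optional. By the triangle inequality for standard deviations it is at most the sum of the other terms, so it increases $\widehat\Theta$ by a factor of at most four. Our proof applies to any allocation between (2) and a constant multiple of (2).

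### 4.1 Proof Sketch of Theorem 1

The full proof is in Apps. A and B.

**One drift inequality.** Let $(u,\pi)$ be an output of the planner with $u(s_0)\le2L$. The RESET action forces $u\le3L$ everywhere. The allocation makes the model error $O(\varepsilon/L^2)$. Hence, at every non-goal state $s$,
$$p_{s,\pi(s)}u\;\le\;\tilde p_{s,\pi(s)}u+\frac{\varepsilon}{12L}\;=\;\mathcal Lu(s)-1+\frac{\varepsilon}{12L}\;\le\;u(s)-\Big(1-\frac{\varepsilon}{4L}\Big).$$
So the true hitting time of $\pi$ has mean at most $(1+\frac\varepsilon{3L})u$. Since $u$ is bounded, it also has an exponential moment at scale $L$.

**State transfer and termination.** The bound on the mean shows that every accepted state is incrementally $(L+\varepsilon)$-controllable. Optimism, $u\le V^\star_{\mathcal K}$, shows that the algorithm cannot stop while a state of $\mathcal S_L^\to$ is missing. Together they give (4).

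**Sample complexity bound.** The exponential moments multiply over rollouts, so $Z$ rollouts take $O(LZ)$ steps with high probability.

### 4.2 Comparison with Earlier Analyses

The proof in [1] passes from $u$ to the value of $\pi$ in the optimistic model, then to its true value, and then to a tail bound. We read the last two directly from $u$.

| Task | In [1] | Here |
|---|---|---|
| Planning error | SSP theory and a value-iteration bound (Lems. 2, 4, 9) | Drift inequality |
| Model error | Two-sided simulation lemma (Lems. 3, 7, 10) | The same inequality |
| Length of rollouts | Imported tail bound and a union bound (Lems. 15, 16) | The same inequality |
| Discovery of candidates | Separate high-probability event (Lem. 11) | Implied by the confidence intervals |

We retain the confidence intervals, the use of optimism and the outline of the termination argument from [1], which builds on [2, 5].

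The drift technique is classical. The bound on the mean goes back to Foster [6], and exponential bounds from drift to Hajek [7]. Related comparison arguments for SSP appear in [8, 9] and inside the proofs of Lems. 2 and 3 of [1]. Akshay, Bansal and Mahla [10] transfer a bounded drift certificate from a learned model to the true MDP in order to certify almost-sure reachability. Our contribution is to show that one such argument, applied to the planner's own iterate, replaces all the SSP machinery in the analysis of DisCo.

The leading terms of VALAE [3] and LAE [4] are, in our normalization, $L^3S_{2L}A/\varepsilon^2$ and $L^3\Gamma_{L+\varepsilon}S_{L+\varepsilon}A/\varepsilon^2$. These rates concern different algorithms, and we do not improve on them.

## 5 Conclusion and Extensions

The guarantee of DisCo follows from two properties of the vector it computes: the vector lies below the optimal value, and it has negative drift in the true MDP. A natural next question is whether a variance-sensitive drift function gives comparably short proofs of the sharper rates in [3, 4].

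# Appendix

## A Useful Result: A Drift Lemma

For $f:\mathcal S\to[0,\infty]$, write $p_{s,a}f:=\sum_yp(y|s,a)f(y)$.

**Lemma 1.** *Let $u:\mathcal S\to[0,B]$ and $\kappa>0$ satisfy $p_{s,\pi(s)}u\le u(s)-\kappa$ for all $s\neq g$. Then for every $s$,*
$$v_\pi(s\to g)\le\frac{u(s)}\kappa\qquad\text{and}\qquad\mathbb E\exp\Big(\frac{\kappa\,\tau_\pi(s\to g)}{2B}\Big)\le2.$$

*Proof.* Let $(X_t)_{t\ge0}$ be the trajectory of $\pi$ from $s$, and let $\tau$ be its hitting time of $g$. The process $u(X_{t\wedge\tau})+\kappa(t\wedge\tau)$ is a supermartingale, so $\kappa\,\mathbb E[t\wedge\tau]\le u(s)$.

Next let $\lambda:=\kappa/(2B)$ and $f:=1+u/B$, which takes values in $[1,2]$. For $z\ne g$,
$$p_{z,\pi(z)}f\le f(z)-2\lambda\le(1-\lambda)f(z)\le e^{-\lambda}f(z).$$
Thus $e^{\lambda(t\wedge\tau)}f(X_{t\wedge\tau})$ is a supermartingale, and $\mathbb E\,e^{\lambda(t\wedge\tau)}\le f(s)\le2$. Both claims follow by monotone convergence as $t\to\infty$. ∎

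## B Proof of Theorem 1

### B.1 High-Probability Event

For each $(s,a)$, draw in advance an i.i.d. sequence from $p(\cdot|s,a)$, and let the $n$-th visit to $(s,a)$ reveal its $n$-th term. Let $\mathcal E$ be the event that only transitions of positive probability are drawn and that
$$|\hat p(y|s,a)-p(y|s,a)|\le\beta(s,a,y)$$
for all $(s,a,y)\in\mathcal S\times\mathcal A\times\mathcal S$ and all sample sizes $n\ge1$.

We will twice use the following consequence of the Cauchy–Schwarz inequality:
$$\Big(\sum_{y\in\mathcal K\cup\{g\}}\hat\sigma(y|s,a)\Big)^2\le\big|\{y\in\mathcal K\cup\{g\}:\hat p(y|s,a)>0\}\big|.\tag{5}$$

**Lemma 2.** *(a) $\mathbb P(\mathcal E)\ge1-\delta/2$.*

*(b) Whenever step 1 ends, every $(s,a)\in\mathcal K\times\mathcal A$ and every $g\in\mathcal S$ satisfy*
$$\sum_{y\in\mathcal K\cup\{g\}}\beta(s,a,y)\le\frac{\varepsilon}{144L^2}.$$

*Proof.* (a) Let $\hat q$ be the mean of $n$ i.i.d. Bernoulli$(q)$ variables, and let $\mathrm{kl}$ denote the binary relative entropy. The Chernoff bound [11, Thm. 1] gives $\mathbb P(n\,\mathrm{kl}(\hat q,q)>z)\le2e^{-z}$. Take $z=2\iota(n)$. Summed over all triples and all $n$, the failure probability is at most
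$$S^2A\sum_{n\ge1}\frac{2\delta^2}{(2SAn)^2}=\frac{\pi^2\delta^2}{12A}\le\frac\delta2.$$
Outside this failure event, suppose $d:=|\hat q-q|>0$. Since $t(1-t)$ is 1-Lipschitz on $[0,1]$,
$$\frac{2\iota(n)}n\ge\mathrm{kl}(\hat q,q)=\int_{\hat q}^{q}\frac{t-\hat q}{t(1-t)}\,dt\ge\frac{d^2}{2(\hat q(1-\hat q)+d)}.$$
Solving the quadratic inequality gives $d\le2\sqrt{\hat q(1-\hat q)\iota(n)/n}+4\iota(n)/n$, which is at most $\beta$.

(b) Write $\phi=\phi(\mathcal K)$. By (5), $\widehat\Theta(\mathcal K)\le S$, so $1\le\phi\le2\alpha L^4S\ell^2/\varepsilon^2$. Therefore
$$\iota(\phi)\le\log\alpha+\log4+2\log\ell+4\ell\le(6+\log\alpha)\,\ell.$$
The function $\iota(n)/n$ decreases on $[1,\infty)$, and $N(s,a)\ge\phi$. With $\rho:=(6+\log\alpha)/\alpha$, the sum in (b) is thus at most
$$2\sqrt{\frac{\widehat\Theta(\mathcal K)\,\iota(\phi)}{\phi}}+\frac{12|\mathcal K|\,\iota(\phi)}{\phi}\le(2\sqrt\rho+12\rho)\frac{\varepsilon}{L^2}.$$
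For $\alpha\ge10^7$ we have $\rho<4\cdot10^{-6}$, so $2\sqrt\rho+12\rho<1/144$. ∎

### B.2 Properties of the Optimistic Policies

Call a policy $\pi$ *fast for $g$* if $\mathbb E\exp(\tau_\pi(s\to g)/(8L))\le2$ for every $s\in\mathcal S$. We view functions on $\mathcal Y$ as functions on $\mathcal S$ that vanish at $g$ and are constant on the states merged into $x$.

**Lemma 3.** *On $\mathcal E$, let $g\ne s_0$ and let $(u,\pi)=\mathrm{OVI}(\mathcal K,g)$ be computed after step 1 ends. Then:*

*(a) $u\le V^\star_{\mathcal K}(\cdot\to g)$.*

*(b) If $u(s_0)\le2L$, then $v_\pi(\cdot\to g)\le(1+\frac\varepsilon{3L})u$ and $\pi$ is fast for $g$.*

*Proof.* Let $s\in\mathcal K\setminus\{g\}$. Taking complements gives $|\hat p(x|s,a)-p(x|s,a)|\le\beta(s,a,x)$. Hence
$$0\le p(y|s,a)-\tilde p(y|s,a)\le2\beta(s,a,y)\qquad\text{for all }y\in\mathcal Y.$$
These differences sum to at most $4\beta(s,a,x)$, which is at most $\varepsilon/(36L^2)$ by Lemma 2(b). So every $f:\mathcal Y\to[0,\infty)$ satisfies
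$$\tilde p_{s,a}f\le p_{s,a}f\le\tilde p_{s,a}f+\frac{\varepsilon\|f\|_\infty}{36L^2}.\tag{6}$$
This also holds for RESET at the states merged into $x$, where both expectations equal $f(s_0)$.

(a) Let $\pi'\in\Pi(\mathcal K)$ and $v:=v_{\pi'}(\cdot\to g)$. We have $u_0=0\le v$. If $u_j\le v$, then for $s\ne g$,
$$u_{j+1}(s)\le1+\tilde p_{s,\pi'(s)}u_j\le1+p_{s,\pi'(s)}u_j\le1+p_{s,\pi'(s)}v=v(s).$$
The last equality is the Markov property, and holds in $[0,\infty]$. The claim follows by induction.

(b) The iterates increase, because $\mathcal L$ is monotone and $u_1\ge u_0$. Choosing RESET in the minimum therefore gives
$$u\le\mathcal Lu\le1+u(s_0)\le3L.$$
For $s\neq g$, apply (6), then the greediness of $\pi$, then the stopping rule of the planner:
$$p_{s,\pi(s)}u\le\tilde p_{s,\pi(s)}u+\frac\varepsilon{12L}=\mathcal Lu(s)-1+\frac{\varepsilon}{12L}\le u(s)-\Big(1-\frac{\varepsilon}{4L}\Big).$$
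Now use Lemma 1 with $B=3L$ and $\kappa=1-\varepsilon/(4L)\ge3/4$. These values satisfy $1/\kappa\le1+\varepsilon/(3L)$ and $\kappa/(2B)\ge1/(8L)$. ∎

### B.3 State Transfer, Termination and Consolidation

Throughout this subsection we work on $\mathcal E$.

**State transfer.** A state $g$ added in step 4 has $u_g(s_0)\le L$. By Lemma 3(b), its policy $\pi_g$ is fast for $g$ and satisfies
$$v_{\pi_g}(s_0\to g)\le L+\varepsilon/3.\tag{7}$$
This policy resets outside the states added before $g$. Taking $\prec$ to be the order of insertion in Definition 1 shows that $\mathcal K\subseteq\mathcal S^\to_{L+\varepsilon}$ at all times. The initial policy $\pi_{s_0}$ is also fast, since it reaches $s_0$ in at most one step.

**No state is missed.** Suppose that step 1 ends with $\mathcal S_L^\to\not\subseteq\mathcal K$. Choose $\prec$ with $\mathcal S_L^\prec\not\subseteq\mathcal K$, and a $\prec$-minimal $g\in\mathcal S_L^\prec\setminus\mathcal K$. All predecessors of $g$ in $\mathcal S_L^\prec$ lie in $\mathcal K$. So some $\pi\in\Pi(\mathcal K)$ has a hitting time $\tau=\tau_\pi(s_0\to g)$ with $\mathbb E\tau\le L$.

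Let $q:=\max_{(s,a)\in\mathcal K\times\mathcal A}p(g|s,a)$. The policy $\pi$ can enter $g$ only from $\mathcal K$, so
$$1=\sum_{t\ge0}\mathbb P(\tau=t+1)\le q\sum_{t\ge0}\mathbb P(\tau>t)\le qL.$$
At a pair attaining $q$, Lemma 2(b) gives
$$\hat p(g|s,a)\ge\frac1L-\frac{\varepsilon}{144L^2}\ge\frac{1-\varepsilon/2}{L}.$$
Thus $g\in\mathcal W$, and $u_g(s_0)\le L$ by Lemma 3(a), so the algorithm continues. Consequently $\mathcal S_L^\to\subseteq\mathcal K$ whenever step 5 is reached.

**Consolidation.** Let $\mathcal K$ be the final set and $g\in\mathcal K\setminus\{s_0\}$. By Lemma 3(a) and (7), the vector $u$ computed in step 5 satisfies
$$u(s_0)\le V^\star_{\mathcal K}(s_0\to g)\le L+\varepsilon/3\le2L.$$
Lemma 3(b) then shows that the returned policy satisfies
$$v_{\pi_g}(s_0\to g)\le\Big(1+\frac\varepsilon{3L}\Big)V^\star_{\mathcal K}(s_0\to g)\le V^\star_{\mathcal K}(s_0\to g)+\frac{2\varepsilon}3.$$
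Since $V^\star_{\mathcal K}(s_0\to g)$ is at most both $L+\varepsilon/3$ and $V^\star_{\mathcal S_L^\to}(s_0\to g)$, this proves (4). The case $g=s_0$ is trivial.

### B.4 Putting Everything Together: Sample Complexity Bound

On $\mathcal E$ we have $\mathcal K\subseteq\mathcal S_{L+\varepsilon}^\to$, so (5) gives $\widehat\Theta(\mathcal K)\le\Gamma_{L+\varepsilon}+1\le2\Gamma_{L+\varepsilon}$. Hence $\phi(\mathcal K)$ never exceeds the deterministic number
$$\bar n:=\left\lceil\alpha\left(\frac{2L^4\Gamma_{L+\varepsilon}\ell^2}{\varepsilon^2}+\frac{L^2S_{L+\varepsilon}\ell}{\varepsilon}\right)\right\rceil.$$
Each rollout targets a pair with fewer than $\bar n$ samples, and increases that count when it ends. So on $\mathcal E$, at most $Z:=S_{L+\varepsilon}A\bar n$ rollouts are started.

We bound their duration without conditioning on $\mathcal E$. If the $i$-th rollout is started with a policy that is fast for its target, let $T_i$ be the time it takes to reach that target. Otherwise let $T_i:=0$. Which case applies is determined by the history before the rollout, so the conditional mean of $e^{T_i/(8L)}$ given that history is at most 2. The tower property and Markov's inequality give
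$$\mathbb P\Big(\sum_{i=1}^ZT_i>8LZ\Big)\le\Big(\frac2e\Big)^Z\le\frac\delta2,$$
where the last step uses $Z\ge\alpha\ell\ge\alpha\log(2/\delta)$.

With probability at least $1-\delta$, both $\mathcal E$ and $\sum_{i\le Z}T_i\le8LZ$ hold. By App. B.3, every rollout then uses a fast policy, so the total number of steps is at most $8LZ+Z\le9LZ$. Every round except the last adds a state of $\mathcal S^\to_{L+\varepsilon}$, so the algorithm stops. The quantity $9LZ$ has the order stated in (3), and App. B.3 gives the remaining claims. This proves Theorem 1. ∎

## C The Goal Term in the Allocation Is Necessary

This appendix is not used in the proof of Theorem 1.

**Proposition 1.** *Fix any $\alpha>0$, and suppose that the sum in (1) runs over $\mathcal K$ alone. For all large $m$, take $L=2m-3$, $\varepsilon=1$ and $\delta=1/2$. There is an MDP with $A=3$, $S\le2^m$ and $S_{L+\varepsilon}=1$ on which DisCo takes at least $2^{m-3}$ steps with probability at least $3/4$.*

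For these parameters the bound (3) is polynomial in $m$, even with any further power of $\ell$.

*Proof.* The states are $s_0$, states $g_1,\dots,g_m$ indexed cyclically, and a complete binary tree of depth $m-3$. Besides RESET there are two actions $a_1,a_2$.

- At $s_0$, both lead to a uniformly random $g_i$.
- At $g_i$, action $a_1$ leads to $g_{i+1}$ and action $a_2$ leads to the root.
- In the tree, they lead to the two children, and the leaves loop on themselves.

We have $V^\star_{\{s_0\}}(s_0\to g_i)=2m-1>L+1$, and no policy in $\Pi(\{s_0\})$ reaches the tree. Hence $\mathcal S_{L+1}^\to=\{s_0\}$.

*The first round accepts a state.* Every $\hat p(s_0|s_0,a)$ is 0 or 1, so the modified $\widehat\Theta(\{s_0\})$ vanishes. The pair $(s_0,a_1)$ therefore receives $n=\lceil\alpha L^2\ell\rceil$ samples. For large $m$ we have $L\le n\le2\alpha L^2\ell$, and so $\iota(n)/n\ge1/(2\alpha L^2)$.

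Some $g_i$ has $q:=\hat p(g_i|s_0,a_1)\ge1/m$, and it belongs to $\mathcal W$. With $g_i$ as the goal, its optimistic probability $\tilde q$ is at least $\min\{1,q+\beta(s_0,a_1,g_i)\}$. If $q<1/(m-1)$, then $q(1-q)\ge1/(2m)$, and for large $m$,
$$\beta(s_0,a_1,g_i)\ge\frac1{L\sqrt{\alpha m}}\ge\frac1{m(m-1)}.$$
Thus $\tilde q\ge1/(m-1)$ in all cases. From $u\le\mathcal Lu$ we get $u(s_0)\le1+(1-\tilde q)(1+u(s_0))$, that is, $u(s_0)\le2/\tilde q-1\le L$. So step 4 adds some state $g_j$.

*The whole tree follows.* Once $g_j\in\mathcal K$, we have $V^\star_{\mathcal K}(s_0\to g_{j+1})\le m$, because the set $\{g_j,g_{j+1}\}$ can be reached in $m-1$ expected steps. Once both states are in $\mathcal K$, a tree node at depth $h$ whose ancestors are in $\mathcal K$ has restricted value at most $m+h\le L$. Each of these targets has a deterministic incoming transition from $\mathcal K$, so it passes step 2.

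Lemmas 2(a) and 3(a) hold for any positive allocation, since the latter uses only the left inequality in (6). On $\mathcal E$, which has probability at least $3/4$, DisCo therefore cannot stop before $\mathcal K$ contains the whole tree. This requires visiting all $2^{m-3}$ leaves. ∎
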